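# Attractor rigidity sets the small-noise sample complexity of latent system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics contrastive learning identifies latent non-linear dynamics from an infinitely long time-series. We ask how long the series must be, for any algorithm, as the noise level $\sigma$ tends to zero. We consider smooth invertible dynamics and mixing, Gaussian system noise, and a trajectory that explores an exponentially attracting set. For recovery on this set there are exactly three regimes. If the attractor is *rigid*, any positive power of $1/\sigma$ is a sufficient length. If it is connected but can be bent, the condition $\sigma^2T\to\infty$ is necessary and sufficient. If it is disconnected, a length exponential in $\sigma^{-2}$ is necessary, and it is sufficient for dissipative dynamics. Each lower bound uses a fixed pair of systems. One estimator attains all upper bounds over any compact class of smooth models. In the plane, the regimes are realized by a strange attractor, an invariant circle and a periodic orbit.

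## 1 Introduction

A basic model for a time-series with latent state $x$ and observation $y$ is

$$x_{t+1}=f(x_t)+\sigma\xi_t,\qquad y_t=g(x_t),\qquad \xi_t\sim\mathcal N(0,I_d),\tag{1}$$

with unknown dynamics $f$ and mixing function $g$. González Laiz, Schmidt and Schneider (2025) introduced dynamics contrastive learning (DCL) for this model. Their Theorem 1 states that, as the length $T$ tends to infinity, a global minimizer of the InfoNCE loss recovers the latents and the dynamics. The recovery is up to a rigid motion, in units set by the noise.

That guarantee treats all bijective dynamics alike. However, it draws its information from the noise, which is small in their main experiments: $\sigma$ ranges from $10^{-4}$ to $10^{-2}$. A dissipative system with small noise stays close to an attractor. We show that the geometry of this attractor determines how far the limit $T\to\infty$ can be relaxed.

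**Background.** Zimmermann et al. (2021), Matthes et al. (2023) and Mikulasch and Zenke (2026) prove related identifiability results at the population level. Klindt et al. (2026) and Zhang et al. (2026) give stability bounds for linear Gaussian latent dynamics. Jiang (2026) studies finite samples in non-linear ICA with auxiliary variables. Ziemann et al. (2022) obtain rates for non-linear dynamics from a single trajectory of observed states.

Two lines of work are closest to ours. First, Singer and Coifman (2008) observed that local noise covariances reveal the Jacobian of the mixing up to an orthogonal factor. Peterfreund et al. (2020, 2023) used this to learn isometric coordinates from bursts of samples. They studied the rigid assembly of patches, and found experimentally that disconnected patches are misplaced. Second, Shumaylov et al. (2025) showed that an analytic vector field is determined by a noiseless, directly observed trajectory on a chaotic attractor of dimension above $d-1$. Our dimension criterion in Section 5 parallels theirs. To our knowledge, no earlier work determines how the required length depends on $\sigma$ in model (1).

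**Contributions.** We prove lower bounds for all estimators, with matching upper bounds, under the assumptions of Section 3.

| Attractor | Required length | Planar example |
|---|---|---|
| rigid | $\sigma^{-o(1)}$ | Plykin attractor |
| connected and flexible | $\sigma^2T\to\infty$ | invariant circle |
| disconnected | $\exp(\Theta(\sigma^{-2}))$ | orbit of period four |

The middle threshold has no logarithmic slack, although $f$ and $g$ are both nonparametric. The classification does not require the attractor to be a manifold. Section 4 describes the estimator and Section 5 gives examples.

## 2 Identification from a finite time-series

Smooth means $C^\infty$. A *system* $S=(f,g,\Lambda,x_0)$ consists of the maps in (1), a compact set $\Lambda$ with $f(\Lambda)=\Lambda$, and an initial state $x_0\in\Lambda$.

An estimator receives $\sigma$ and $y_0,\dots,y_T$. It returns an encoder $h$ and a dynamics model $\hat f$. We measure the two conclusions of the DCL theorem on $\Lambda$:

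$$\operatorname{err}(h,\hat f)=\inf_\rho\,\sup_{x\in\Lambda}\Big(|h(g(x))-\rho(x)|+|\hat f(\rho(x))-\rho(f(x))|\Big).$$

Here $\rho(x)=Qx+b$ ranges over rigid motions, with $Q$ orthogonal. An estimator is *consistent* at length $T=T(\sigma)$ if its error tends to zero in probability as $\sigma\to0$.

A *model class* $\mathcal K$ is a set of pairs $(h,\hat f)$ of smooth diffeomorphisms of $\mathbb R^d$. We require it to be compact for uniform convergence of each derivative on bounded sets. It may be infinite-dimensional. It *realizes* $S$ if $(g^{-1},f)\in\mathcal K$.

**Definition.** A *flex* of $\Lambda$ is a smooth diffeomorphism $r$ of $\mathbb R^d$ whose Jacobian $Dr(x)$ is orthogonal for every $x\in\Lambda$. The set $\Lambda$ is *rigid* if every flex agrees on $\Lambda$ with a rigid motion. Otherwise it is *flexible*.

A disconnected set is flexible, since one part can be translated. A flex defines a second system

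$$S_r=\big(r\circ f\circ r^{-1},\ g\circ r^{-1},\ r(\Lambda),\ r(x_0)\big).$$

Without noise, $S$ and $S_r$ produce the same observations. On the attractor, they also produce the same noise covariances to leading order.

## 3 Structural identifiability at small noise

**Data-generating process.** We use the following assumptions.

- **(A1)** The maps $f,g$ are smooth diffeomorphisms of $\mathbb R^d$, and the $\xi_t$ are independent standard normal vectors.
- **(A2) Attraction.** There are $C>0$ and $\lambda<1$ such that $\operatorname{dist}(f^n(x),\Lambda)\le C\lambda^n\operatorname{dist}(x,\Lambda)$ for all $n\ge0$ and all $x$ near $\Lambda$.
- **(A3) Exploration.** For each open set $V$ meeting $\Lambda$ there are $c,\delta>0$ and $n=n(\sigma)=\sigma^{-o(1)}$ such that $\frac1n\sum_{t=1}^n\mathbb P(x_t\in V)\ge c$, for small $\sigma$ and every starting point within $\delta$ of $\Lambda$.
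- **(A4) Dissipativity.** There are $\lambda<1$ and $R$ such that $|f(x)|\le\lambda|x|+R$ for all $x$.

Constants may depend on the system and the model class, but not on $\sigma$ or $T$.

**Theorem 1 (Lower bounds).** *Assume (A1) and (A2), and let $\Lambda$ be flexible. There are a flex $r$ and constants $\epsilon,c,C>0$ with the following property. For small $\sigma$, every $T\le e^{c/\sigma^2}$ and every estimator, the sum*

$$\mathbb P_S(\operatorname{err}>\epsilon)+\mathbb P_{S_r}(\operatorname{err}>\epsilon)$$

- *(a) is at least $\frac12\exp(-C\sigma^2T)$;*
- *(b) is at least $1-e^{-c/\sigma^2}$ if $\Lambda$ is disconnected.*

*The system $S_r$ satisfies (A1) and (A2), and its attractor is of the same type. It inherits each of (A3) and (A4) from $S$.*

These bounds apply even to a learner who knows that the truth is one of the two systems.

**Theorem 2 (Upper bounds).** *Let $\mathcal K$ realize a system satisfying (A1) and (A2). The estimator of Section 4 is consistent in each of these cases:*

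- *(a) $\Lambda$ is rigid, (A3) holds, and $\sigma^{-\tau}\le T\le\sigma^{-3}$ for some fixed $\tau>0$;*
- *(b) $\Lambda$ is connected, (A3) holds, $\sigma^2T\to\infty$, and $T\le\sigma^{-3}$;*
- *(c) (A4) holds and $T=\lceil e^{C_1/\sigma^2}\rceil$ for a sufficiently large constant $C_1$.*

*Proof.* Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B. ∎

The upper limits on $T$ are harmless, since surplus data can be discarded. Together the theorems give the table in Section 1. In particular, under (A1)–(A4) no system has a threshold such as $\sigma^{-1}$, $\sigma^{-4}$ or $e^{1/\sigma}$.

The reason is as follows. For a candidate encoder, put $r=h\circ g$ and $G=Dr\,Dr^\top$. The first samples test whether $G=I$ on $\Lambda$, which suffices when $\Lambda$ is rigid. The trajectory also probes a layer of width $\sigma$ around $\Lambda$. After $\sigma^{-2}$ steps, this reveals the derivative of $G$. By the Morse–Sard theorem, the derivative suffices on every connected set. To place separate components, the noise must carry the trajectory a fixed distance from the attractor.

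The hard instances also limit how far exact minimization of the InfoNCE loss can be relaxed. Recall that DCL scores a pair by $\psi(y,y')=-|\hat f(h(y))-h(y')|^2-\alpha(y')$.

**Corollary 1.** *In the setting of Theorem 1, draw the reference time uniformly, and draw any number of independent negatives from a positive density. Take $h=r\circ g^{-1}/(\sqrt2\sigma)$, the conjugate dynamics $\hat f$, and the log-density of the embedded negatives as $\alpha$. The expected InfoNCE loss of this incorrect model is within $C\sigma^2$ of the global minimum. If $\Lambda$ is disconnected, it is within $e^{-c/\sigma^2}$.*

Empirical studies usually align the latents by linear regression. The lower bounds survive this weaker criterion.

**Corollary 2.** *Suppose that $\Lambda$ affinely spans $\mathbb R^d$. Replace the error by $\inf_{L,b}\sup_{x\in\Lambda}|x-Lh(g(x))-b|$, with $L$ an arbitrary matrix. Then Theorem 1(a) still holds if some flex is not affine on $\Lambda$. Theorem 1(b) still holds for periodic orbits with at least $d+2$ points.*

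**Note on Assumptions.** Noise with covariance $\sigma^2\Sigma$ reduces to (1) by a linear change of latent coordinates. Rigid motions then correspond to the maps $Q\Sigma^{-1/2}x+b$ of the DCL theorem. The lower bounds extend to injective mixing into any $\mathbb R^D$, since their proofs concern only the latent chain. The upper bounds assume $D=d$, or equivalently a known embedding of $\mathbb R^d$ into the observation space.

## 4 An estimator for all three regimes

For $\theta=(h,\hat f)\in\mathcal K$, define the residuals and the log-likelihood by

$$v_t=\frac{h(y_{t+1})-\hat f(h(y_t))}{\sigma},\qquad \ell(\theta)=\sum_{t=0}^{T-1}\Big(-\tfrac12|v_t|^2+\log|\det Dh(y_{t+1})|\Big).$$

**Likelihood screening.** We first retain the models in

$$\Theta=\{\theta\in\mathcal K:\ \ell(\theta)\ge\max_{\mathcal K}\ell-T^{1/8}\}.$$

This suffices for cases (a) and (c). In case (b), the likelihood bound alone loses a factor that grows with the metric entropy of $\mathcal K$.

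**A test for bending.** A bent encoder makes the covariance of one residual depend on the previous residual. We measure this dependence by

$$W(\theta)=\max_{j,k}\,\sup_\varphi\left|\frac1T\sum_{t=1}^{T-1}\varphi(y_t)\,\sin(v_{t-1,j})\,\big(\cos(k\cdot v_t)-e^{-1/2}\big)\right|.$$

Here $j$ is a coordinate, and $k$ is a standard basis vector or a normalized sum of two of them. The function $\varphi$ is smooth, with all derivatives of order $0,\dots,4d+1$ bounded by one. The estimator $\hat\theta$ is a minimizer of $W$ over $\Theta$.

## 5 Examples

**Proposition 1 (Geometry).**

- *(a) A compact connected set is rigid if no nonempty relatively open part of it lies in a smooth hypersurface. In particular, it is rigid if each such part has Hausdorff dimension above $d-1$.*
- *(b) Every smooth embedded closed curve in $\mathbb R^d$, $d\ge2$, has a flex that is not affine on it.*

**Proposition 2 (Dynamics).** *Assumption (A3) holds if every orbit in $\Lambda$ is dense in $\Lambda$. Both (A2) and (A3) hold for a topologically mixing hyperbolic attractor with one-dimensional unstable direction. In the plane, every such hyperbolic attractor is rigid.*

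The proofs are in Appendix C. All three regimes occur for $d=2$. Let $P(s)=s/2+s/(1+s^2)$, a diffeomorphism of $\mathbb R$ with attracting fixed points $\pm1$.

**Periodic orbit.** The map $(s_1,s_2)\mapsto(-P(s_2),P(s_1))$ cycles through the four points $(\pm1,\pm1)$. It needs $\exp(\Theta(\sigma^{-2}))$ samples, even for affine recovery.

**Invariant circle.** Apply $P$ to the radius and rotate by an irrational fraction of a turn. The unit circle attracts, and the threshold is $\sigma^2T\to\infty$.

**Strange attractor.** The Plykin attractor (Katok and Hasselblatt, 1995, §17.2) is rigid. A length $\sigma^{-\tau}$ suffices for every $\tau>0$.

Chaos alone does not make identification cheap. The product of the last two systems is chaotic, but its attractor can be bent in the circle factor. Theorem 1(a) therefore applies to it.

## 6 Discussion

No change of loss or architecture can give the DCL theorem a polynomial dependence on $1/\sigma$ for all bijective dynamics. An orbit of period four already prevents it. For a stable oscillation on an invariant circle, recovering the shape of the latent curve takes more than order $\sigma^{-2}$ steps.

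The Lorenz attractor has estimated dimension $2.06$ in $\mathbb R^3$ (see Shumaylov et al., 2025). This suggests that it is rigid, which would fit the good latent recovery reported by González Laiz et al. We have not verified our assumptions for that system.

Our upper bounds are statistical and asymptotic. We do not claim that the estimator is computationally efficient, or that InfoNCE training attains the same rates. The constants in the two exponential bounds are not matched. Weakly attracting sets and finitely smooth classes lie outside our analysis and may have other rates.

## 7 Conclusion

For smooth systems satisfying (A1)–(A4), two geometric questions determine the small-noise cost of identification: whether the attractor is connected, and whether it can be bent. The answers separate subpolynomial, quadratic and exponential sample complexity in $1/\sigma$.

# Supplementary Material

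We write $u_t=f(x_t)$, and $\mathbb E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$. The constants $c,C$ may change from line to line.

## A Proof of the lower bounds

**Step 1: Confinement.** Put $d_t=\operatorname{dist}(x_t,\Lambda)$. By (A2), some iterate $f^N$ halves small distances to $\Lambda$. Since $f$ is locally Lipschitz,

$$d_{t+N}\le \tfrac12d_t+C\sigma\sum_{s=t}^{t+N-1}|\xi_s|$$

whenever $d_t$ and these noise terms are small enough. At intermediate times the analogous bound holds with $C$ in place of $\frac12$. By induction, there are $\eta>0$ and $\mu<1$ such that

$$d_t\le C\mu^td_0+C\sigma\sum_{s<t}\mu^{t-s}|\xi_s|\tag{2}$$

provided that $d_0\le\eta$ and $\sigma|\xi_s|\le\eta$ for all $s<t$. We also have $\operatorname{dist}(u_t,\Lambda)\le Cd_t$ near $\Lambda$.

Now let $d_0=0$ and fix $\delta>0$. Gaussian tails give a $c>0$ such that, for $T\le e^{c/\sigma^2}$, the event

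$$E_\delta=\{\sigma|\xi_t|,\ d_t,\ \operatorname{dist}(u_t,\Lambda)<\delta\text{ for all }t\le T\}$$

has probability at least $1-e^{-c/\sigma^2}$. Squaring (2) on this event, for small $\delta$, gives

$$\mathbb E\min\{1,\operatorname{dist}(u_t,\Lambda)^2\}\le C\sigma^2.\tag{3}$$

**Step 2: Reduction to testing.** Let $r$ be any flex that is not a rigid motion on $\Lambda$. It changes the distance between some two points of $\Lambda$, say by more than $4\epsilon$.

The two systems share the observed set $g(\Lambda)$. An encoder with error at most $\epsilon$ reproduces latent distances to within $2\epsilon$. Hence no output has error at most $\epsilon$ for both systems. The sum in Theorem 1 is therefore at least $1-\mathrm{TV}$, where TV is the total variation distance between the two laws of the observations.

Let $\gamma_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. Under either system, $g^{-1}(y_t)$ is a Markov chain started at $x_0$. The two transition densities are

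$$p(x'|x)=\gamma_\sigma(x'-f(x)),\qquad p_r(x'|x)=\gamma_\sigma\big(r(x')-r(f(x))\big)\,|\det Dr(x')|.$$

**Step 3: Bending.** An orientation-preserving smooth embedding of a closed ball in $\mathbb R^d$ extends to a diffeomorphism that is the identity outside a compact set (Palais, 1960). Compose $r$ with a reflection if needed, and apply this to a ball around $\Lambda$. We may thus assume that $r$ is the identity outside a compact set.

With $u=f(x)$ and $G=Dr\,Dr^\top$,

$$\begin{aligned}\mathrm{KL}\big(p(\cdot|x)\,\|\,p_r(\cdot|x)\big)&=\mathbb E\left[\frac{|r(u+\sigma\xi)-r(u)|^2}{2\sigma^2}-\frac{|\xi|^2}2-\log\det Dr(u+\sigma\xi)\right]\\&=\tfrac12\big(\operatorname{tr}G(u)-d-\log\det G(u)\big)+O(\sigma^2).\end{aligned}$$

The terms of order $\sigma$ vanish because they are odd in $\xi$. The remainder is uniform in $u$.

The eigenvalues of $G$ lie in a compact subset of $(0,\infty)$, so the first term is at most $C\|G(u)-I\|^2$. Since $G=I$ on $\Lambda$,

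$$\mathrm{KL}\big(p(\cdot|x)\,\|\,p_r(\cdot|x)\big)\le C\min\{1,\operatorname{dist}(u,\Lambda)^2\}+C\sigma^2.\tag{4}$$

By (3) and the chain rule, the divergence between the path laws is at most $C\sigma^2T$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) proves (a).

**Step 4: Moving a component.** Split $\Lambda$ into disjoint nonempty compact sets $\Lambda_1,\Lambda_2$. For small $\delta$, choose a smooth compactly supported $\chi$ that equals one within $2\delta$ of $\Lambda_1$ and zero within $2\delta$ of $\Lambda_2$.

Set $r(x)=x+\chi(x)w$, where $w$ is a small nonzero multiple of a vector joining the two sets. This is a flex that changes a distance. On $E_\delta$, the points $u_t$ and $x_{t+1}$ lie in the same one of the two neighborhoods, where $r$ is a translation. The two path densities therefore agree on $E_\delta$. Hence $\mathrm{TV}\le e^{-c/\sigma^2}$, which proves (b).

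**Step 5: The second system.** Smooth conjugacy preserves (A1), (A2) and connectedness. The flex $r^{-1}$ shows that $r(\Lambda)$ is flexible. Assumption (A4) is preserved because $r-\mathrm{id}$ is bounded.

For (A3), start both chains of Step 2 at the same point within $\delta$ of $\Lambda$. By (2) and (4), their divergence over $n=\sigma^{-o(1)}$ steps is at most $C\delta^2+o(1)$. After decreasing $\delta$, Pinsker's inequality transfers (A3) with constant $c/2$. ∎

**Proof of Corollary 1.** Let $q$ be the density of the negatives in latent coordinates. By a change of variables, the stated score equals $\log(p_r(x'|x)/q(x'))$ plus a constant.

Insert the positive sample at a uniformly random position among the negatives. The softmax of this score is the posterior of that position under $p_r$. The global minimum of the loss is attained by the posterior under $p$. Thus the excess loss is the expected divergence between these posteriors. By the chain rule, it is at most $\mathbb E\,\mathrm{KL}(p(\cdot|x)\|p_r(\cdot|x))$. By (3) and (4), this is at most $C\sigma^2$.

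For the flex of Step 4, the log-ratio vanishes on $E_\delta$ and is always bounded by $C(1+|\xi_t|^2)$. Cauchy–Schwarz gives the exponential bound after decreasing $c$. ∎

**Proof of Corollary 2.** Only Step 2 changes. If $r$ is not affine on $\Lambda$, then the constant function, the $d$ coordinate functions and some $r_j$ are linearly independent in $C(\Lambda)$.

Suppose an encoder had affine error at most $\epsilon$ for both systems. Then these $d+2$ functions would lie within $\epsilon$ of the span of $1,h_1\circ g,\dots,h_d\circ g$. This is impossible for small $\epsilon$, since linear independence survives small perturbations.

For a periodic orbit, choose $d+1$ affinely independent points and let $\Lambda_1$ be one other point. The flex of Step 4 is then not affine on $\Lambda$. ∎

## B Proof of the upper bounds

We begin with a geometric lemma and a probabilistic lemma.

**Lemma 1.** *Let $r:\mathbb R^d\to\mathbb R^d$ be smooth and $G=Dr\,Dr^\top$. If $G=I$ and $DG=0$ on a connected set, then $r$ agrees with a rigid motion on that set.*

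*Proof.* At a point of the set, $A=Dr$ is orthogonal. Multiplying $\partial_iG=0$ by $A^\top$ on the left and $A$ on the right shows that $A^\top\partial_iA$ is skew-symmetric. Thus $\partial_i\partial_jr\cdot\partial_lr$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$. Such a tensor is zero, so $D^2r=0$ on the set.

The critical values of a smooth real function have measure zero (Morse, 1939). A smooth function is therefore constant on any connected set of critical points. Applied to the entries of $Dr$, this shows that $Dr$ equals one orthogonal matrix $Q$ on the set. Applied to the coordinates of $r(x)-Qx$, it finishes the proof. ∎

**Lemma 2.** *Let $Z_t\in\mathbb R^n$ be a function of $\xi_0,\dots,\xi_t$, with each moment bounded uniformly in $t$ and $\sigma$. Let $I_t\in\{0,1\}$ depend on $\xi_0,\dots,\xi_{t-1}$. For fixed $C$ and $q$, consider all $\Phi$ whose derivatives of order $0,\dots,n+1$ are bounded by $C(1+|z|)^q$. Then*

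$$\sup_\Phi\Big|\sum_{t<T}I_t\big(\Phi(Z_t)-\mathbb E_t\Phi(Z_t)\big)\Big|=O_P(\sqrt T).$$

*Proof.* Let $w(z)=(1+|z|^2)^{q+n}$. The derivatives of $\Phi/w$ up to order $n+1$ have uniformly bounded $L^1$ norms. By Fourier inversion,

$$\Phi(z)=w(z)\int e^{i\omega\cdot z}a_\Phi(\omega)\,d\omega,\qquad |a_\Phi(\omega)|\le C(1+|\omega|)^{-n-1}.$$

Let $M(\omega)$ be the sum in the statement for the function $w(z)e^{i\omega\cdot z}$. Martingale differences are orthogonal, so $\mathbb E|M(\omega)|\le C\sqrt T$. The supremum is at most $C\int(1+|\omega|)^{-n-1}|M(\omega)|\,d\omega$, whose expectation is $O(\sqrt T)$. ∎

**Conventions.** We write "whp" for "with probability tending to one". In each case of Theorem 2, the trajectory stays whp in a fixed ball $B$. This follows from Appendix A in cases (a) and (b), and is shown in Step 3 for (c). Where needed, we multiply the summand at time $t$ by the indicator of $\{x_0,\dots,x_t\in B\}$. All these indicators equal one whp, so we omit them.

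Let $\theta_0=(g^{-1},f)$. For $\theta=(h,\hat f)$, put $r=h\circ g$, $G=Dr\,Dr^\top$ and

$$b=\frac{r\circ f-\hat f\circ r}{\sigma},\qquad\beta=\min\{1,|b|\},\qquad\Delta=\beta+\|G\circ f-I\|.$$

For $x_t\in B$ and $\sigma|\xi_t|\le1$, Taylor's formula gives, uniformly over $\mathcal K$,

$$v_t=b(x_t)+Dr(u_t)\xi_t+\tfrac\sigma2D^2r(u_t)[\xi_t,\xi_t]+O(\sigma^2|\xi_t|^3).\tag{5}$$

On a ball, a bounded subset of $C^s$ has an $\eta$-net in $C^2$ of log-cardinality $O(\eta^{-d/(s-2)})$ (Kolmogorov and Tikhomirov, 1959). This applies to $\mathcal K$ for every $s$. Fix such a net on a sufficiently large ball, with $\eta=(\sigma/T)^{10}$. Since $T$ is at least a positive power of $1/\sigma$, its log-cardinality is $T^{o(1)}$.

**Step 1: What the likelihood controls.** We adapt the standard Hellinger analysis of maximum likelihood (van de Geer, 2000). In latent coordinates, $\theta$ has transition density

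$$p_\theta(x'|x)=\gamma_\sigma\big(r(x')-\hat f(r(x))\big)|\det Dr(x')|.$$

Put $H_\theta(x)=1-\int\sqrt{p_\theta(x'|x)p(x'|x)}\,dx'$. We claim that

$$\Delta(x)\le C\big(\sqrt{H_\theta(x)}+\sigma\big)\qquad(x\in B).\tag{6}$$

Under $p_\theta$, the residual is standard normal. Under $p$, it is given by (5). The total variation distance between the two densities is at most $\sqrt{2H_\theta}$. Comparing characteristic functions gives, for $|k|\le1$,

$$\big|e^{ik\cdot b(x)-k^\top G(f(x))k/2}-e^{-|k|^2/2}\big|\le C\big(\sqrt{H_\theta(x)}+\sigma\big).$$

Since $G\circ f$ is bounded on $B$, comparing moduli bounds $\|G(f(x))-I\|$ as required. The same bound then holds for $|e^{ik\cdot b(x)}-1|$. Choosing $k$ with $k\cdot b(x)=\beta(x)$ proves (6).

For fixed $\theta$, the conditional mean of $\sqrt{p_\theta/p}$ is $1-H_\theta\le e^{-H_\theta}$. Hence

$$\mathbb E\exp\Big(\tfrac12\big(\ell(\theta)-\ell(\theta_0)\big)+\sum_{t<T}H_\theta(x_t)\Big)\le1.$$

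Apply Markov's inequality, a union bound over the net, and (6). We obtain, whp,

$$\tfrac12\big(\ell(\theta)-\ell(\theta_0)\big)+c\sum_{t<T}\big(\Delta(x_t)^2-C\sigma^2\big)_+\le T^{1/9}.$$

This extends to all of $\mathcal K$, because moving to the nearest net point changes the left side by $O(T\eta/\sigma^2)=o(1)$. Consequently, whp,

$$\theta_0\in\Theta\qquad\text{and}\qquad\sup_{\theta\in\Theta}\sum_{t<T}\big(\Delta(x_t)^2-C\sigma^2\big)_+\le CT^{1/8}.\tag{7}$$

**Step 2: Rigid attractors.** Assume (A3), and let $V$ be an open set meeting $\Lambda$. Divide time into blocks of length $n(\sigma)$. The number of blocks tends to infinity, and whp each starts within $\delta$ of $\Lambda$. For each such block, the fraction of time spent in $V$ has conditional mean at least $c$. By Chebyshev's inequality for bounded martingale differences, $V$ receives a fixed positive fraction of all visits whp.

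Cover $\Lambda$ by finitely many small balls. For nonnegative, possibly random functions $F$ with a common Lipschitz constant on $B$, we conclude that

$$\frac1T\sum_tF(x_t)=o_P(1)\quad\Longrightarrow\quad\sup_\Lambda F=o_P(1).\tag{8}$$

The function $F_\theta=|r\circ f-\hat f\circ r|^2+\|G\circ f-I\|^2$ is uniformly Lipschitz on $B$, and is at most $C\Delta^2$ there. By (7) and (8),

$$\sup_\Lambda F_{\hat\theta}=o_P(1).\tag{9}$$

If $F_\theta$ vanishes on $\Lambda$, then $r$ is a flex and $\hat f\circ r=r\circ f$ on $\Lambda$. For rigid $\Lambda$, this gives $\operatorname{err}(\theta)=0$.

The error is upper semicontinuous on $\mathcal K$, being an infimum of continuous functions. By compactness, $\sup_\Lambda F_\theta$ is therefore bounded away from zero on $\{\operatorname{err}\ge\epsilon\}$, for each $\epsilon>0$. So (9) proves (a).

**Step 3: Exponentially long series.** Assume (A4) and $T=\lceil e^{C_1/\sigma^2}\rceil$. Gaussian tails give $\max_t\sigma|\xi_t|\le3\sqrt{C_1}$ whp, so the trajectory stays in a fixed ball. Now sum the inequality $|x_{t+1}|\le\lambda|x_t|+R+\sigma|\xi_t|$ over $t$. This shows that whp at least half the states have norm at most some $R_1$, which does not depend on $C_1$.

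Take a closed ball $B_0\supset\Lambda$ and put $K=f^{-1}(B_0)$. For $|x|\le R_1$, the density $p(\cdot|x)$ is at least $e^{-C_0/\sigma^2}$ on the unit neighborhood of $K$. The constant $C_0$ does not depend on $C_1$ either. Let $C_1\ge4C_0$.

Fix a small ball centered in $K$. The conditional probabilities of visiting it sum to at least $cT^{3/4}$ whp. The number of visits differs from this sum by $O_P(\sqrt T)$. By (7), the ball contains a state where $\Delta=o(1)$ for the model $\hat\theta$. A finite cover gives $\sup_KF_{\hat\theta}=o_P(1)$.

If $F_\theta$ vanishes on $K$, then $G=I$ on $B_0$, so $r$ is a rigid motion there by Lemma 1. Also $\hat f\circ r=r\circ f$ on $K\supset\Lambda$. The compactness argument of Step 2 proves (c).

**Step 4: Removing the prediction error from the bending test.** Assume the hypotheses of (b). For $\theta_0$ we have $v_t=\xi_t$, so the summands of $W(\theta_0)$ have conditional mean zero. Apply Lemma 2 with $Z_t=(x_{t-1},x_t,\xi_{t-1},\xi_t)$, set to zero after an exit from $B$, and with smooth cutoffs in the state variables. Since $\theta_0\in\Theta$ whp,

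$$W(\hat\theta)\le W(\theta_0)=O_P(T^{-1/2})=o_P(\sigma).\tag{10}$$

We now bound $W$ from below, uniformly on $\Theta$. Fix $j$ and $k$, and define

$$a=\nabla r_j,\qquad m(x)=e^{-k^\top G(f(x))k/2}-e^{-1/2},\qquad\phi=\kappa\chi\;a\cdot\nabla m.$$

Here $\chi$ is a smooth cutoff equal to one near $B$. For a small constant $\kappa>0$, the test function $\varphi=\phi\circ g^{-1}$ is admissible for every $\theta\in\mathcal K$. Note that $|m|\le C\Delta$. Put

$$s_t=\sin v_{t,j},\qquad \bar s_t=\sin(a(u_t)\cdot\xi_t),$$

$$c_t=\cos(k\cdot v_t)-e^{-1/2},\qquad\bar c_t=\cos(k\cdot Dr(u_t)\xi_t)-e^{-1/2}.$$

Then $\mathbb E_t\bar c_t=m(x_t)$, and

$$|s_t-\bar s_t|+|c_t-\bar c_t|\le C\big(\beta(x_t)+\sigma|\xi_t|^2\big),\qquad|\mathbb E_t(c_t-\bar c_t)|\le C\big(\beta(x_t)^2+\sigma^2\big).\tag{11}$$

The first bound follows from (5), and is trivial when $\sigma|\xi_t|>1$. For the second, write $A=Dr(u_t)$ and $\zeta(\xi)=\frac12k\cdot D^2r(u_t)[\xi,\xi]$. For all values of $\xi=\xi_t$,

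$$\cos(k\cdot v_t)=\cos(k\cdot b+k\cdot A\xi)-\sigma\zeta(\xi)\sin(k\cdot b+k\cdot A\xi)+O\big(\sigma^2(1+|\xi|^4)\big).$$

The first term has mean $\cos(k\cdot b)\,e^{-k^\top G(u_t)k/2}$, and $1-\cos(k\cdot b)\le2\beta^2$. Since $\zeta$ is even, the second term has mean $O(\sigma|\sin(k\cdot b)|)=O(\sigma\beta)$. This proves (11).

Now let

$$R_t=\phi(x_t)\,(s_{t-1}c_t-\bar s_{t-1}\bar c_t),\qquad V_t=\Delta(x_{t-1})^2+\Delta(x_t)^2+\sigma^2(1+|\xi_{t-1}|^4).$$

We have

$$\mathbb E_tR_t=\phi(x_t)\big[(s_{t-1}-\bar s_{t-1})\,m(x_t)+s_{t-1}\,\mathbb E_t(c_t-\bar c_t)\big].$$

By (11), $|\mathbb E_tR_t|+\mathbb E_tR_t^2\le CV_t$. As $|R_t|\le C$, it follows that $\mathbb E_te^{\pm R_t}\le e^{CV_t}$. Thus $\exp(\pm\sum R_t-C\sum V_t)$ has mean at most one.

A union bound over the net gives $|\sum R_t|\le C\sum V_t+T^{1/9}$ whp. This extends to $\mathcal K$ as in Step 1. Indeed, when all $\sigma|\xi_t|\le1$, the summands are $O(1/\sigma)$-Lipschitz in $\theta$ for the $C^2$ norm. By (7), and since $T\ge\sigma^{-2}$,

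$$\sup_{\theta\in\Theta}\Big|\frac1T\sum_tR_t\Big|=O_P(T^{-7/8}+\sigma^2)=o_P(\sigma).\tag{12}$$

**Step 5: Connected attractors.** It remains to evaluate $\frac1T\sum_t\phi(x_t)\bar s_{t-1}\bar c_t$. All errors below are uniform on $\Theta$.

By Lemma 2, we may replace $\bar c_t$ by $m(x_t)$ at a cost of $O_P(T^{-1/2})$. Since $x_t=u_{t-1}+\sigma\xi_{t-1}$,

$$(\phi m)(x_t)=(\phi m)(u_{t-1})+\sigma\nabla(\phi m)(u_{t-1})\cdot\xi_{t-1}+O(\sigma^2|\xi_{t-1}|^2).$$

Apply Lemma 2 again, now at time $t-1$. Use $\mathbb E\sin(a\cdot\xi)=0$ and $\mathbb E[\xi\sin(a\cdot\xi)]=a\,e^{-|a|^2/2}$. Then replace $u_{t-1}$ by $x_t$, at a cost of $O_P(\sigma^2)$. Together with (12), this yields

$$\frac1T\sum_t\phi(x_t)s_{t-1}c_t=\frac\sigma T\sum_t\Big(e^{-|a|^2/2}\,a\cdot\nabla(\phi m)\Big)(x_t)+o_P(\sigma).$$

On $B$ we have $a\cdot\nabla(\phi m)=\kappa(a\cdot\nabla m)^2+m\,a\cdot\nabla\phi$. The last term averages to $o_P(1)$ by (7), and $a$ is bounded. Therefore

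$$\frac1T\sum_t(a\cdot\nabla m)^2(x_t)\le \frac{C\,W(\theta)}\sigma+o_P(1).$$

By (8) and (10), the model $\hat\theta$ satisfies $\sup_\Lambda|a\cdot\nabla m|=o_P(1)$ for all $j,k$. It also satisfies (9).

Consider any $\theta\in\mathcal K$ for which all these quantities vanish on $\Lambda$. The vectors $\nabla r_j$ form a basis there, so $\nabla m=0$ on $\Lambda$ for every $k$. Since $Df$ is invertible and $f(\Lambda)=\Lambda$, the gradient of $k^\top Gk$ vanishes on $\Lambda$. Polarization gives $DG=0$ on $\Lambda$. By Lemma 1, $r$ is a rigid motion on $\Lambda$, so $\operatorname{err}(\theta)=0$. The compactness argument of Step 2 proves (b). ∎

## C Proofs for the examples

**Proof of Proposition 1(a).** Let $r$ be a flex. Suppose that an entry of $G-I$ has nonzero gradient at a point of $\Lambda$. Near that point, its zero set is a smooth hypersurface containing $\Lambda$, contrary to the hypothesis. So $DG=0$ on $\Lambda$, and Lemma 1 applies. ∎

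**Proof of Proposition 1(b).** Parametrize the curve $\gamma$ by arclength. Choose finitely many points on it that span its affine hull. Choose an arc that avoids them and on which $\gamma''\ne0$. Let $\chi_1,\chi_2\ge0$ be nonzero bumps with disjoint supports in this arc.

Consider $\gamma+(s\chi_1+s'\chi_2)\gamma''$. At $s=s'=0$, its length has derivative $-\int\chi_2|\gamma''|^2\neq0$ in $s'$. By the implicit function theorem, we can choose $s'=s'(s)$ to preserve the length. Reparametrize by arclength to obtain $\gamma_s$. This curve equals $\gamma$ outside the arc, differs from $\gamma$ for small $s\ne0$, and tends smoothly to $\gamma$ as $s\to0$.

Let $Q_s(t)$ be the rotation that takes $\gamma'(t)$ to $\gamma_s'(t)$ and fixes the vectors orthogonal to both. On a tubular neighborhood, set

$$r_s(\gamma(t)+n)=\gamma_s(t)+Q_s(t)n\qquad(n\perp\gamma'(t)).$$

Its Jacobian on the curve is $Q_s(t)$. Let $\chi$ be a cutoff supported in the tube and equal to one near the curve. For small $s$, the map $\mathrm{id}+\chi(r_s-\mathrm{id})$ is a flex. It fixes the spanning points but not the whole curve, so it is not affine on the curve. ∎

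**Proof of Proposition 2.** Suppose first that every orbit is dense. By compactness, there is an $n$ such that every orbit in $\Lambda$ enters $V$ at a time in $\{1,\dots,n\}$. By continuity, this persists for nearby starting points and small noise. Hence (A3) holds with $c=1/(2n)$.

For a mixing hyperbolic attractor we use the following standard facts (Katok and Hasselblatt, 1995). It contains its unstable manifolds, and each of them is dense in it. Its periodic points are dense. Its local stable discs have uniform size, contract uniformly, and are uniformly transverse to the unstable direction.

*Attraction.* Let $z\in\Lambda$ be nearest to $x$, at a small distance $\delta$. By transversality, $x=z'+w$, where $z'$ lies on the local unstable curve of $z$, $w$ is a stable vector at $z$, and $|w|\le C\delta$. Hence $\operatorname{dist}(f^N(x),\Lambda)\le C\lambda^N\delta+O_N(\delta^2)$. This is at most $\delta/2$ for a large fixed $N$ and small $\delta$. Iterating gives (A2).

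*Distortion.* Extend a narrow cone field around the unstable direction to a neighborhood of $\Lambda$. Some iterate $f^k$ maps the cones strictly into themselves, expands their vectors by a factor of at least four, and shrinks angles within them by at least four. A composition of $k$ noisy steps does the same with factor two, if the noise terms are small enough. It also has uniformly bounded second derivatives.

Call a curve tangent to these cones a *cone curve*. Under $k$ noisy steps, a curvature bound $K$ for a cone curve becomes $K/4+C$. Images of a straight segment therefore have bounded curvature, and the logarithm of the stretching factor is uniformly Lipschitz along them. Preimages of an arc shrink geometrically. Summing over the stages shows that, on the preimage of any arc of bounded length, the total stretching varies by a bounded factor.

*Exploration.* Fix $V$, a ball $V'$ centered on $\Lambda$ with closure in $V$, and a small length $L$. By transversality, there is an $\eta>0$ with the following property. A cone curve of length in $[L,2L]$, with midpoint within $2\eta$ of $z\in\Lambda$, crosses the local stable disc of $z$.

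By mixing, $f^{-N}(V'\cap\Lambda)$ is $\eta$-dense in $\Lambda$ for a large fixed $N$. We may also assume that $f^N$ maps the stable discs of these points into a compact subset of $V$. So every such curve within $\eta$ of $\Lambda$ has a subarc of fixed length that lands in $V$ after $N$ steps, for all sufficiently small noise terms.

Start the chain near $\Lambda$, and put $n=1+k\lceil\log_2(1/\sigma)\rceil+N$. Condition on all the noise except the component of $\xi_0$ along one cone direction. The conditioned terms, multiplied by $\sigma$, are small whp. With probability above $\frac12$, the remaining component lies in $[-1,1]$. Then $x_1$ has density comparable to the uniform density on a straight cone segment of length $2\sigma$.

By (2), the images of this segment stay near $\Lambda$. At time $n-N$, its image can be cut into arcs of length in $[L,2L]$. The distortion bound gives $\mathbb P(x_n\in V)\ge c$, uniformly over starting points near $\Lambda$. By (2) and the Markov property, $\mathbb P(x_t\in V)\ge c/2$ for $n\le t\le2n$, on a smaller neighborhood of starting points. This proves (A3).

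*Rigidity in the plane.* The attractor is connected, since it contains a dense curve. Suppose that a relatively open part of it lies in a smooth curve. After shrinking, this part is a single unstable arc, so that arc contains two distinct periodic points. Their backward orbits would approach each other, which is impossible. Proposition 1(a) therefore applies. ∎
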